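# Sharp Privacy–Distortion–Risk Tradeoff for Support-Constrained Local Randomizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Range-restricted local privacy makes inputs at distance at most $H$ hard to distinguish, and so permits reports that stay close to the input. Zamani, Sadeghi, and Skoglund optimized the reporting distortion of sparse randomized response in this model and computed its cyclic minimax risk under inverse estimation. We solve the joint design problem for large $H$ over all channels, all estimators, and all sequential protocols. Under a support constraint and a distortion budget $D$, the minimax squared error of distribution estimation from $n$ users is asymptotic to $1/[n(\delta+J(D))]$, where $J$ is the concave envelope of an explicit one-parameter curve. The result is uniform in $\delta$ and in bounded $\varepsilon$. Above an explicit budget, $J(D)$ equals $(e^{\varepsilon/2}-1)^2(1-e^{-\varepsilon})/(8H)$. An optimal channel applies unary encoding in a randomly displaced window with staircase tails. For fixed $\varepsilon$, its distortion is $O(H)$, its radius is $O(H\log(2/\delta))$, and its risk is $O(\min\{H,1/\delta\}/n)$. For small $\delta$, sparse randomized response needs distortion and radius $\Omega(H/\delta)$ and has risk $\Omega(1/(n\delta^2))$.

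## I. Introduction

A privatized report on an ordered alphabet often has two uses. It replaces the individual value, so it should be close to that value. It is also pooled with other reports to estimate the population law, so it should retain information about fine differences between laws. These goals compete, because noise with a smooth shape can have small displacement while erasing the high frequencies of the input distribution.

Zamani, Sadeghi, and Skoglund [1] study both goals under $(\varepsilon,\delta)$ local differential privacy (LDP) on range $H$. Their Theorem 1 minimizes distortion over sparse randomized response, which has one truthful probability and one off-truth probability. Their Theorem 4 gives the worst-case risk of the inverse estimator for a circulant channel. These results leave open how accurately a distribution can be learned when the channel is restricted only by privacy, support, and distortion. This paper determines that accuracy, including the leading constant, as $H$ grows.

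### A. Positioning and Novelty

We keep the privacy relation, reporting cost, cyclic alphabet, and loss of [1]. We remove the restrictions on the channel and the estimator. In particular, a release may contain a tag in addition to the reported symbol, and privacy is imposed on the complete release. The lower bound holds with or without tags. The matching construction uses them.

The main new step is the converse. It shows that a channel column with small privacy defect is, up to a small error, no better than a continuous profile with a bounded core and two staircase tails. A column with larger defect contributes essentially no more information than the defect it spends. The resulting optimization over profiles can be solved explicitly.

### B. Related Work and Connections to Optimal Mechanisms

The companion paper [2] shows that the optimal distortion of sparse randomized response is $H/(4\delta)+O(1)$ as $\delta\to0$. Other sparse kernel families are analyzed in [3]. For distortion alone, staircase noise is optimal under pure privacy [4]. Truncated noise and the associated tail bounds appear in [5], [6], and numerically optimal approximate-privacy noise appears in [7]. These works do not optimize the risk of estimating the input law. Individual distortion and statistical utility are considered together for location data in [8].

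Under pure all-pairs LDP, Ye and Barg [9] found the sharp minimax constant. Exact constants are also known for one-bit approximate LDP [10] and utility-optimized LDP [11]. Distance-threshold policies originate in Blowfish privacy [12], and their pure local version is an instance of context-aware LDP [13]. The estimation results of [13] give orders of sample complexity for block and high–low structures. A range relation is connected and does not split into blocks. We know of no earlier sharp constant for it, even when $\delta=0$ and distortion is unconstrained.

Several ingredients are borrowed. Independent bits come from unary encoding [14], [15], and the tails come from the staircase mechanism [4]. Disclosing the input with probability $\delta$ is the standard extremal use of approximate privacy [16]. Our reduction to geometric levels adapts extreme-point arguments from [17], [18]. The use of Fisher information with the van Trees inequality follows [19].

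### C. Contributions

(i) We prove matching bounds on the minimax risk under simultaneous privacy, support, and distortion constraints (Theorem 1).

(ii) We describe the distortion–risk frontier by a one-parameter curve and give its saturation point and value in closed form (Proposition 4 and Corollary 1). Pure range-$H$ privacy on long cycles is included.

(iii) We extend the cyclic minimax theorem of [1] to all channels and estimators, for every finite $H$ (Theorem 2).

(iv) We show that sparse randomized response loses unbounded factors in distortion and risk simultaneously (Corollary 2).

## II. Privacy Model and Support Constraints

The input alphabet is $\mathbb Z_K$, and $|u|$ denotes cyclic distance from $0$. Put $\gamma=e^\varepsilon>1$. A channel $M$ releases an element $z$ of a countable set, and $z$ determines a reported symbol $y(z)\in\mathbb Z_K$. The channel is *admissible* if it satisfies three conditions:

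- **Privacy:** $\sum_z[M(z|x)-\gamma M(z|x')]_+\le\delta$ whenever $1\le|x-x'|\le H$.
- **Support:** $M(z|x)=0$ whenever $|y(z)-x|>t$.
- **Distortion:** $\sum_zM(z|x)\,|y(z)-x|\le D$ for every $x$.

Each of $n$ users holds an independent sample from $\pi$ and makes one release through an admissible channel. That channel may depend on public randomness and earlier releases. The minimax risk is
$$R_n=\inf_{\text{protocols},\,\hat\pi}\ \sup_\pi\ \mathbb E\|\hat\pi-\pi\|_2^2 .$$

A *kernel* is a probability vector $f$ on $\mathbb Z_K$ supported on $|u|\le t$. With $\omega$ a primitive $K$th root of unity, define
$$\Delta_h(f)=\sum_u[f(u)-\gamma f(u+h)]_+,\qquad \mathcal D(f)=\sum_u|u|f(u),\qquad \hat f(k)=\sum_uf(u)\omega^{ku}.$$
A *design* $\mu$ is a finitely supported law on kernels. It is admissible if $\mathbb E_\mu\Delta_h(f)\le\delta$ for $1\le|h|\le H$ and $\mathbb E_\mu\mathcal D(f)\le D$. Its *spectrum* is
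$$I_\mu(k)=\mathbb E_\mu|\hat f(k)|^2 .$$
The vectors of these finitely many expectations form the convex hull of a compact set. Hence the admissible spectra form a compact convex set, and infinite mixtures produce no further spectra.

Designs describe translation-invariant channels. They also record the Fisher information of an arbitrary channel in each Fourier direction.

**Proposition 1.** *(a) Let $\mu$ be admissible. The channel that draws $f\sim\mu$ and $U\sim f$, reports $x+U$, and attaches the tag $f$ is admissible.*

*(b) For every admissible channel $M$ there is an admissible design $\mu$ such that*
$$\sum_z\frac{\left|\sum_xM(z|x)\omega^{kx}\right|^2}{\sum_xM(z|x)}=K\,I_\mu(k)\qquad\text{for all }k. \tag{1}$$

*Proof.* See Appendix A-A.

The support bound of order $H/\delta$ in [1] is specific to randomized response. For general channels the relevant quantities are
$$d_m=\frac{\gamma-1}{2(\gamma^m-1)},\qquad m_0=\min\{m\ge1:d_m\le\delta\}=\left\lceil\frac1\varepsilon\ln\Big(1+\frac{\gamma-1}{2\delta}\Big)\right\rceil .$$
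The tail recursion used for additive noise in [5], [6] gives the following necessary condition.

**Proposition 2.** *Suppose $2t+H<K$ and an admissible channel exists. Then $\delta>0$ and $t\ge(m_0-1)H$.*

*Proof.* See Appendix A-B.

## III. Windowed Unary Encoding

Set
$$T=\frac{2H\gamma}{\gamma-1},\qquad \sigma=(\sqrt\gamma-1)^2,\qquad v(y)=(\gamma-y)(y-1).$$
A variable with values in $\{1,\gamma\}$ and mean $y$ has variance $v(y)$. We will use the identity
$$v(y)=\sigma y-(y-\sqrt\gamma)^2. \tag{2}$$

A *profile* of half-width $\ell\ge0$ is an even measurable function $w$ on $\mathbb R$ with two parts. On the *core* $[-\ell,\ell]$ it takes values in $[1,\gamma]$. On the $j$th *step* $\ell+(j-1)H<|x|\le\ell+jH$, for $j\ge1$, it equals $\gamma^{1-j}$. The steps have total mass $T$. Define
$$A(w)=\int w,\qquad \mathcal D(w)=\frac{\int|x|w(x)\,dx}{A(w)},\qquad \mathcal V(w)=\frac{\int_{-\ell}^{\ell}v(w(x))\,dx}{A(w)^2}.$$

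Given a profile, let $L=\lfloor\ell\rfloor$ and form a random array $F$. For $|x|\le L$, the entries $F_x\in\{1,\gamma\}$ are independent with mean $w(x)$. For $L+(j-1)H<|x|\le L+jH$, set $F_x=\gamma^{1-j}$. The *$m$-step version* keeps the steps $j\le m$ and is zero beyond them. The *full version* continues the steps over the whole cycle. Write
$$|F|=\sum_xF_x,\qquad \bar A=\mathbb E|F|,\qquad S=\sum_{|x|\le L}v(w(x)).$$
*Windowed unary encoding* is the design that gives the kernel $F/|F|$ the weight $\Pr(F)\,|F|/\bar A$. Its tag consists of $2L+1$ bits.

The steps hide the position of the window. The independent entries supply information at every frequency.

**Proposition 3.** *If $2(L+mH)+H<K$, the $m$-step version has radius $L+mH$ and privacy defect at most $d_m$. If $2L<K$, the full version has defect zero. Both have distortion $\sum_x|x|\,\mathbb EF_x/\bar A$ and satisfy*
$$I_\mu(k)\ge\frac{S}{\bar A(\bar A+\gamma-1)}\qquad\text{for all }k. \tag{3}$$

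*Proof.* See Appendix A-C.

## IV. Joint Privacy–Distortion–Risk Optimization

For large $H$, the right side of (3) is close to $\mathcal V(w)$. This suggests maximizing $\mathcal V$ under a constraint on $\mathcal D$. The maximizers have a clipped triangular core. For $a\in[\sqrt\gamma,\gamma]$, let $w_a$ be the profile with core
$$w_a(x)=\min\{\gamma,\ a+\beta_a(\ell_a-|x|)\},\qquad \beta_a=\frac{a^2-\gamma}{T},$$
where $\ell_a$ is the unique positive solution of
$$\int_0^{\ell_a}\varphi(a+\beta_as)\,ds=H\,\frac{(\gamma+1)(a^2+\gamma)-4\gamma a}{4(\gamma-1)}, \tag{4}$$
and
$$\varphi(z)=\max\Big\{\frac{\gamma+1}2z-\gamma,\ \gamma z-\frac{\gamma(\gamma+1)}2\Big\}.$$
Equation (4) is piecewise quadratic in $\ell_a$. Define
$$J(D)=\max\Big\{\sum_ip_i\mathcal V(w_{a_i}):\ \sum_ip_i\mathcal D(w_{a_i})\le D\Big\},$$
where the maximum is over finite mixtures. Thus $J$ is the nondecreasing concave envelope of the curve $a\mapsto(\mathcal D(w_a),\mathcal V(w_a))$. The endpoints of the curve involve
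$$D_0=\frac{H\sqrt\gamma}{\gamma-1},\qquad D_1=\frac{H(\gamma+3\sqrt\gamma+1)}{4(\gamma-1)},\qquad J_\infty=\frac{\sigma}{4T}.$$
Here $D_0$ is the distortion of the optimal continuous staircase [4].

**Proposition 4.** *(a) For every $a$, $\ell_a\le T/2$. The pair $(\mathcal D,\mathcal V)$ equals $(D_0,0)$ at $w_\gamma$ and $(D_1,J_\infty)$ at $w_{\sqrt\gamma}$.*

*(b) Every profile has $\mathcal V\le J_\infty$. In particular, $J(D)=J_\infty$ for $D\ge D_1$.*

*(c) If $D>D_0$, every finite mixture of profiles with mean $\mathcal D$ at most $D$ has mean $\mathcal V$ at most $J(D)$.*

*Proof.* See Appendix A-D.

The main theorem shows that this calculation describes the best of all protocols. It covers two geometries, each with its own truncation cost $d$.

- **(L) Line overlap.** Here $2t+H<K$, and $t\ge mH+T/2$ for an integer $m\ge m_0$. Put $d=d_m$.
- **(F) Full support.** Here $t=\lfloor K/2\rfloor$ and $K\ge H^{1/10}T$. Put $d=0$. The value $\delta=0$ is allowed.

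**Theorem 1.** *Fix $\varepsilon_0,c>0$. There are constants $C$ and $H_0$, depending only on $\varepsilon_0$ and $c$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0\le\delta\le1$, $H\ge H_0$, and $(1+c)D_0\le D\le\infty$. In either geometry, for every $n$,*
$$\frac{1-CH^{-1/20}-C\rho}{\delta+J(D)}\ \le\ nR_n\ \le\ \frac{1+C/H}{\delta-d+J(D)},\qquad \rho=\Big(\frac{K}{n(\delta+J(D))}\Big)^{1/3}. \tag{5}$$
*The upper bound is attained without interaction by an unbiased linear estimator. The channel discloses the input with probability $\delta-d$ and otherwise uses a mixture of windowed unary encodings. The lower bound holds for every $t$ with $2t+H<K$.*

*Proof.* See Appendix A-E.

**Remark 1.** We have $d_m\le\gamma^{m_0-m}\delta$. Thus a radius that exceeds the necessary value in Proposition 2 by $T/2+(j+1)H$ already gives $d\le\gamma^{-j}\delta$.

When the distortion budget is at least $D_1$, no optimization remains.

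**Corollary 1.** *In either geometry, let $H\to\infty$ with $\varepsilon$ bounded and $D\ge D_1$. Suppose $d=o(\delta+J_\infty)$ and $n(\delta+J_\infty)/K\to\infty$. Then*
$$R_n=\frac{1+o(1)}n\left[\delta+\frac{(e^{\varepsilon/2}-1)^2(1-e^{-\varepsilon})}{8H}\right]^{-1}.$$
*If also $\delta=0$ and $\varepsilon\to0$, then $R_n\sim32H/(n\varepsilon^3)$.*

*Proof.* Since $D_1\ge\frac54D_0$, Theorem 1 applies with $c=1/4$. Proposition 4(b) gives $J(D)=J_\infty$. ∎

The same constraints are much more costly for the mechanism of [1], whose kernel has mass $p$ at $0$ and mass $q\le p$ at each of $\pm1,\dots,\pm t$. The distortion bound below is a nonasymptotic form of the law in [2].

**Corollary 2.** *Let $H\ge\gamma$, $0<\delta<1$, and $2t+H<K$. Every private sparse randomized-response channel has distortion at least $(1-\delta)^2H/(4\delta)$ and worst-case inverse-estimation risk at least $1/(2n\delta^2)$. Hence, for fixed $\varepsilon$ and large fixed $H$, both quantities exceed those attained in Theorem 1 at $D=D_1$ by factors that diverge as $\delta\to0$.*

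*Proof.* See Appendix A-F.

## V. Distribution Estimation

The statistical part of Theorem 1 holds for all parameters. Given releases $(Y_i,f_i)$ from a design with positive spectrum, estimate the Fourier coefficient $\sum_x\pi(x)\omega^{kx}$ by
$$\frac1n\sum_{i=1}^n\frac{\overline{\hat f_i(k)}\,\omega^{kY_i}}{I_\mu(k)}, \tag{6}$$
and let $\hat\pi$ be the inverse transform. For a design with one kernel, this is the inverse estimator, and part (a) below is the risk formula of [1, Theorem 4]. Part (b) shows that no other protocol or estimator is asymptotically better than the best design.

**Theorem 2.** *(a) The estimator (6) is unbiased, and*
$$\mathbb E\|\hat\pi-\pi\|_2^2=\frac1n\Big[\frac1K\sum_{k=0}^{K-1}\frac1{I_\mu(k)}-\|\pi\|_2^2\Big]\le\frac1{nK}\sum_{k\ne0}\frac1{I_\mu(k)} .$$
*(b) For every $\rho\in(0,1)$,*
$$nR_n\ge(1-\rho)\min_{\mu\ \mathrm{admissible}}\frac1K\sum_{k\ne0}\frac1{I_\mu(k)+40K/(n\rho^2)} .$$
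*Consequently, $\lim_{n\to\infty}nR_n=\min_\mu K^{-1}\sum_{k\ne0}I_\mu(k)^{-1}$.*

*Proof.* See Appendix A-G, which uses only Proposition 1.

## VI. Numerical Illustration

Table I lists points on the curve that defines $J$ at $\varepsilon=1$. A distortion about $14\%$ above $D_0$ already gives about $90\%$ of $J_\infty$.

**Table I.** Optimal profiles at $\varepsilon=1$.

| $a$ | $\ell_a/H$ | $\mathcal D(w_a)/H$ | $H\,\mathcal V(w_a)$ |
|---|---|---|---|
| $e$ | 0.378 | 0.960 | 0 |
| 2 | 0.408 | 1.040 | 0.0237 |
| 1.8 | 0.530 | 1.097 | 0.0298 |
| $\sqrt e$ | 0.960 | 1.261 | 0.0333 |

For a finite example, take $(\varepsilon,H,\delta)=(1,100,10^{-5})$ on a long cycle, with $a=\sqrt e$ and $m=12$. Proposition 3 and Theorem 2(a) certify radius $1295$, distortion below $126$, and risk at most $3016/n$, without any direct disclosure. By Corollary 2, sparse randomized response has distortion above $2.4\times10^6$ and risk at least $5\times10^9/n$.

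## VII. Discussion: Scope of the Results

Theorem 1 is sharp as $H\to\infty$. We have not optimized its error exponent or tracked its constants. For small $H$, Theorem 2 gives the exact limit as a convex program rather than a closed form. We do not determine the sharp constant at all radii near the feasibility threshold, or at budgets $D\le D_0$, which can be feasible when $\delta>0$.

Privacy holds for the joint law of the report and its tag, so the user must draw the tag. It need not hold conditionally on each tag value. The best risk among channels without tags remains open, although the lower bound in (5) applies to them.

## VIII. Conclusion

For large protected ranges, the information available for distribution learning is the sum of two terms. The approximate-privacy budget contributes $\delta$, and the pure-privacy budget contributes $J(D)$. Windowed unary encoding with occasional disclosure attains this sum with logarithmic support radius, and no sequential protocol improves its leading constant.

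## Appendix A. Proofs of the Main Results

When $2t+H<K$, shifts by at most $H$ do not wrap the support onto itself. In that case we regard kernels as functions on $\mathbb Z$.

### A. Proof of Proposition 1

The channel in (a) has defect $\mathbb E_\mu\Delta_{x-x'}(f)$ at the pair $(x,x')$ and distortion $\mathbb E_\mu\mathcal D(f)$ at every input.

For (b), let $s_z=\sum_xM(z|x)$ and discard outputs with $s_z=0$. Give weight $s_z/K$ to the kernel $f_z(u)=M(z\,|\,y(z)-u)/s_z$. The mean of $\Delta_h$ is the average over $x$ of the channel defect at $(x,x-h)$. The mean of $\mathcal D$ is the average channel distortion. The left side of (1) is $\sum_zs_z|\hat f_z(k)|^2$. A finite mixture with the same expectations is the required design. ∎

### B. Proof of Proposition 2

Suppose $t<mH$. For every kernel and every set $E$, we have $f(E)\le\gamma f(E+h)+\Delta_h(f)$. Apply this $m$ times with $h=H$, starting from $[0,\infty)$. Apply it $m$ times with $h=-H$, starting from $(-\infty,0]$. The final sets have mass zero, so
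$$1\le\frac{\gamma^m-1}{\gamma-1}\big(\Delta_H(f)+\Delta_{-H}(f)\big).$$
Averaging over the design from Proposition 1(b) gives $\delta\ge d_m>0$. Thus $t<mH$ implies $m\ge m_0$. ∎

### C. Proof of Proposition 3

Positive entries of $F$ at distance at most $H$ have ratio at most $\gamma$. The full version therefore has defect zero. In the $m$-step version, a shift by $h$ moves at most $H$ entries out of the support, and each equals $\gamma^{1-m}$. By homogeneity,
$$\mathbb E_\mu\Delta_h(f)=\frac{\mathbb E\Delta_h(F)}{\bar A}\le\frac{H\gamma^{1-m}}{T(1-\gamma^{-m})}=d_m .$$
The distortion formula also follows by homogeneity.

Let $\xi=F-\mathbb EF$. Independence and $|\xi_x|\le\gamma-1$ give
$$\mathbb E\big[\hat F(k)\overline{\hat\xi(k)}\big]=S,\qquad \mathbb E\big[|F|\,|\hat\xi(k)|^2\big]=\bar AS+\sum_x\mathbb E\xi_x^3\le S(\bar A+\gamma-1).$$
By Cauchy–Schwarz, $\mathbb E[|\hat F(k)|^2/|F|]\ge S/(\bar A+\gamma-1)$. The left side equals $\bar AI_\mu(k)$. ∎

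### D. Proof of Proposition 4

Put $\kappa=H(\gamma+1)/(2(\gamma-1))$. The steps of a profile have first absolute moment $T(\ell+\kappa)$.

*Part (a).* Let $\psi=2\varphi(a)=(\gamma+1)a-2\gamma$, so that $\psi\ge\sqrt\gamma\,\sigma>0$. The numerator in (4) is positive and equals
$$a\psi+\gamma(\gamma+1-2a)\le a\psi+\gamma\sigma\le2\gamma\psi .$$
Since $\varphi$ increases, $\ell_a$ exists, is unique, depends continuously on $a$, and is at most $H\gamma/(\gamma-1)=T/2$. Solving (4) gives $\ell_\gamma=H/(1+\sqrt\gamma)$ and $\ell_{\sqrt\gamma}=T/(2\sqrt\gamma)$. Substitution gives the stated values.

*Part (b).* By (2), $\mathcal V\le\sigma(A-T)/A^2\le\sigma/(4T)$.

*Part (c).* The concave function $J$ has a supporting line at $D$ with some slope $\zeta\ge0$. Hence $\mathcal V(w_a)-\zeta\mathcal D(w_a)\le J(D)-\zeta D$ for every $a$. It suffices to show that some $w_a$ maximizes $\Phi=\mathcal V-\zeta\mathcal D$ over all profiles. For $\zeta=0$ this follows from (a) and (b). Assume $\zeta>0$.

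Every profile is bounded by $\gamma$, so
$$\mathcal D(w)\ge\frac{A(w)}{4\gamma}\ge\frac{\ell}{2\gamma}. \tag{7}$$
Thus $\ell$ is bounded along a maximizing sequence. Rescale the cores to $[-1,1]$ and pass to a subsequence along which $\ell$ converges and the cores converge weakly in $L^2$. Mass and first moment converge, and $\int v(w)$ is upper semicontinuous because $v$ is concave. A maximizer $w$ therefore exists.

Let $A,\mathcal D,\mathcal V,\ell$ be its parameters, and put $\beta=\zeta A/2>0$. Define $z(x)$ by
$$\gamma+1-2z(x)=2\mathcal VA+2\beta(|x|-\mathcal D). \tag{8}$$
Then $z(x)=a+\beta(\ell-|x|)$, where $a=z(\ell)$. A first-order change of the profile gives
$$A^2\,d\Phi=d\!\int_{\rm core}v(w)-\int(\gamma+1-2z)\,dw .$$
Variations inside the core show that, almost everywhere there, $w$ equals $z$ clipped to $[1,\gamma]$.

Next insert a short interval of height $y\in[1,\gamma]$ at each end of the core, and move the steps outward. The rate of change of $\Phi$, multiplied by $A^2/2$, is
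$$2ay-y^2-\gamma-\beta T. \tag{9}$$
This must be nonpositive. If $\ell=0$, then $\mathcal V=0$, $\mathcal D=\kappa$, and $2a=\gamma+1+2\beta\kappa$. At $y=\gamma$, (9) would then equal $\beta H\gamma>0$. So $\ell>0$. The core can therefore also be shortened, and (9) vanishes when $y$ is $a$ clipped to $[1,\gamma]$. This excludes $a\le1$.

If $a\ge\gamma$, the core is constant at $\gamma$ and $\mathcal V=0$. Then $\ell$ minimizes $[\gamma\ell^2+T(\ell+\kappa)]/(2\gamma\ell+T)$. The minimizer is $H/(1+\sqrt\gamma)$, so $w=w_\gamma$.

If $1<a<\gamma$, then (9) gives $a^2=\gamma+\beta T$. Hence $a>\sqrt\gamma$ and $\beta=\beta_a$. Multiply (8) by $w$ and integrate over $\mathbb R$. The right side becomes $2\int_{\rm core}v(w)$, and so
$$\int_{\rm core}\Big[v(w)+\Big(z-\frac{\gamma+1}2\Big)w\Big]=T\Big(\frac{\gamma+1}2-a+\beta\kappa\Big).$$
The integrand is $\varphi(z)$, and this equation is (4). Therefore $w=w_a$. ∎

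### E. Proof of Theorem 1

Throughout, $H$ is sufficiently large, and $C$ denotes constants that depend only on $\varepsilon_0$ and $c$.

By concavity and $J(D_0)\ge0$, we have $J(D')\le J(D)(D'-D_0)/(D-D_0)$ for $D'\ge D>D_0$. Since $D_1\le CD_0$, it follows that
$$J(D')\le\big(1+C(D'/D-1)\big)J(D),\qquad J_\infty\le CJ(D) \tag{10}$$
for $D'\ge D\ge(1+c/2)D_0$.

**Upper bound.** We may replace $D$ by $\min\{D,D_1\}$ and assume $c\le1/4$. Consider the array for $w_a$, first with its steps continued over all of $\mathbb Z$. The core is monotone in $|x|$ and $\ell_a\le T/2$. Comparison of sums with integrals gives mean mass $A(w_a)+O(1)$, mean first moment $A(w_a)\mathcal D(w_a)+O(T)$, and $S=\int_{\rm core}v(w_a)+O(\sigma)$.

We have $A(w_a)\ge T\ge2H$ and $A(w_a)\mathcal D(w_a)\ge T\kappa\ge T^2/4$. Deleting the outermost entries decreases both the mass and the distortion. By Proposition 3, either version therefore has
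$$\text{distortion}\le(1+C/H)\mathcal D(w_a),\qquad I(k)\ge\mathcal V(w_a)-CJ_\infty/H .$$

Use the $m$-step version in (L) and the full version in (F). Mix these designs with weights that attain $J(D/(1+C/H))$. The mixture has radius at most $t$, distortion at most $D$, and defect at most $d$. By (10), its spectrum is at least $(1-C/H)J(D)$.

Finally, give weight $\delta-d$ to the point mass at $0$, which has defect $1$, distortion $0$, and spectrum $1$. The resulting design is admissible. Since $J(D)\le C/H$, its spectrum is at least $(1-C/H)(\delta-d+J(D))$. Theorem 2(a) gives the upper bound.

**Local variance.** For $b\ge2$, let $W_i=\{i+1,\dots,i+b\}$ and define
$$V_b(f)=\sum_i\operatorname{Var}_{W_i}(f),$$
where the variance is taken under the uniform law on $W_i$. This is a convex quadratic function of $f$. For $b\le H$, it is unchanged when a kernel with $2t+H<K$ is read on $\mathbb Z$.

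Let $\chi$ be the uniform law on $W_0$ and put $B_k=1-|\hat\chi(k)|^2\in[0,1]$. Then $B_0=0$. Parseval's identity gives $K^{-1}\sum_kB_k=1-1/b$ and $V_b(f)=K^{-1}\sum_kB_k|\hat f(k)|^2$. By Cauchy–Schwarz and $B_k^2\le B_k$,
$$\frac1K\sum_{k\ne0}\frac1{I_\mu(k)+\tau}\ge\frac{(1-1/b)^2}{\mathbb E_\mu V_b(f)+\tau}\qquad(\tau\ge0). \tag{11}$$

It remains to bound $\mathbb E_\mu V_b$. Call a kernel a *level kernel* if the ratio of any two of its positive entries is an integer power of $\gamma$.

**Lemma 1.** *Every admissible design can be replaced by an admissible design on level kernels without decreasing $\mathbb E_\mu V_b$.*

*Proof.* Fix a kernel $f$. Consider the polytope of kernels $g$ such that, for each ordered pair $x\ne z$, we have $g(x)\ge\gamma g(z)$ if $f(x)\ge\gamma f(z)$, and $g(x)\le\gamma g(z)$ otherwise. It contains $f$, and every $\Delta_h$ is linear on it. Writing $f$ as a mixture of vertices preserves the means of $\Delta_h$ and $\mathcal D$. By convexity it does not decrease the mean of $V_b$.

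At a vertex $g$, join two support points when the ratio of their entries is $\gamma$. If this graph were disconnected, two components could be rescaled slightly, in either direction, while preserving the total mass and all constraints. This is impossible at a vertex. So the graph is connected and $g$ is a level kernel. ∎

Now set
$$\eta=H^{-1/10},\qquad b=\lceil H^{9/10}\rceil,\qquad \nu=\lceil H^{4/5}\rceil,\qquad \lambda_0=\min\{1,\gamma-1\}H^{-1/2},$$
and let $\Lambda(f)=\frac1{2H}\sum_{1\le|h|\le H}\Delta_h(f)$.

**Lemma 2.** *Let $f$ be a finitely supported level kernel on $\mathbb Z$, or a level kernel on $\mathbb Z_K$ with $K\ge T/\eta$. Put $\lambda=\Lambda(f)$.*

*(a) If $\lambda>\lambda_0$, then $V_b(f)\le(1+C\eta)\lambda$.*

*(b) If $\lambda\le\lambda_0$, there is a profile $w$ with*
$$V_b(f)\le\mathcal V(w)+C\sqrt\eta\,(J_\infty+\lambda),\qquad \mathcal D(w)\le(1+C\sqrt\eta)\,\mathcal D(f).$$

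*Proof.* Comparing a largest entry with its $2H$ neighbors gives $\lambda\ge\max f-\gamma/(2H)$. Hence
$$V_b(f)\le\|f\|_2^2\le\lambda+\frac{\gamma}{2H}.$$
This proves (a) when $\lambda>H^{-1/2}$. Assume from now on that $\lambda\le H^{-1/2}$.

*Step 1: normalization.* Some window contains at least $\nu$ positive entries. Otherwise each point would have at most $C\eta H$ positive neighbors, which would give $\lambda\ge1-C\eta$.

Rescale $f$ to $F=Nf$, and let $u_i$ be the $\nu$th largest entry of $F$ in $W_i$. Choose $N$ so that $\max_iu_i=\gamma$. Then all positive entries of $F$ are powers of $\gamma$, and $N\ge\nu$. Define
$$e_x=\sum_{1\le|z-x|\le H}\big([F_x-\gamma F_z]_++[F_z-\gamma F_x]_+\big).$$
Since $\sum_xe_x=4H\lambda N$,
$$\frac1\nu\sum_xe_x\le4H^{1/5}\lambda N\le4N\min\{\eta,\sqrt{\eta\lambda}\}. \tag{12}$$

*Step 2: forced steps.* For $j\ge1$, let $r_j=\gamma^{1-j}$ and $U_j=\{i:u_i>r_j\}$. Each $U_j$ is finite and nonempty. For $i\in U_j$ we have $u_i\ge\gamma r_j$, because $f$ is a level kernel.

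Suppose the index $i$ is within distance $H-b$ of $U_j$. Then each $x\in W_i$ is within distance $H$ of $\nu$ entries that are at least $\gamma r_j$. Therefore
$$[r_j-F_x]_+\le e_x/\nu\qquad(x\in W_i). \tag{13}$$

Call $j$ *regular* if some index is farther than $H-b$ from $U_j$. In that case at least $2(H-b)$ indices have distance between $1$ and $H-b$ from $U_j$. Let $Z_j$ consist of exactly $2(H-b)$ of them. For irregular $j$, let $Z_j=\emptyset$.

On $\mathbb Z$ every $j$ is regular. If $j$ is irregular on $\mathbb Z_K$, then (13) holds for every $x$. Summing it and using (12) gives $Kr_j\le2N$. In both cases,
$$X':=2H\sum_{j\ \rm irregular}r_j\le2\eta N. \tag{14}$$

*Step 3: clipping.* Assign an interval $[l_i,h_i]$ to each index. If $i$ lies in some $Z_j$, take the smallest such $j$ and set $l_i=h_i=r_j$. Otherwise call $i$ *free*, and set $l_i=u_i/\gamma$ and $h_i=u_i$. In all cases $u_i\le h_i\le\gamma l_i$ and $l_i\le1$.

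For $x\in W_i$, let $g_{i,x}$ be $F_x$ clipped to $[l_i,h_i]$. We have $[l_i-F_x]_+\le e_x/\nu$. This follows from (13) for nonfree indices and from the definition of $u_i$ for free ones. Fewer than $\nu$ entries of $W_i$ exceed $h_i$, and at least $b/2\ge\nu$ do not. Hence also $[F_x-\gamma h_i]_+\le e_x/\nu$. Together these give
$$|F_x-g_{i,x}|\le(\gamma-1)h_i\mathbf 1\{F_x>h_i\}+e_x/\nu. \tag{15}$$

Let $\bar F_i$ be the mean of $F$ on $W_i$. Let $\bar g_i$ and $v_i$ be the mean and variance of $g_{i,\cdot}$, and put $\tilde N=\sum_i\bar g_i$. Then $\sum_i\bar F_i=N$ and $\sum_ih_i\le\gamma\tilde N$. By (12), (15), and $\nu/b\le2\eta$, we get $\sum_i|\bar F_i-\bar g_i|\le C\eta(N+\tilde N)$. Consequently,
$$\tilde N\le2N,\qquad \sum_i|\bar F_i-\bar g_i|\le C\eta N. \tag{16}$$

Apply Minkowski's inequality to the centered arrays indexed by the pairs $(i,x)$, each with weight $1/b$. By (15),
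$$N\sqrt{V_b(f)}\le\Big(\sum_iv_i\Big)^{1/2}+(\gamma-1)\Big(\frac\nu b\sum_ih_i^2\Big)^{1/2}+\frac{\|e\|_2}{\nu}.$$
Using $\sum_ih_i^2\le CN$, $(\gamma-1)^2\le C\sigma$, and (12), we obtain
$$\sqrt{V_b(f)}\le\frac1N\Big(\sum_iv_i\Big)^{1/2}+C\sqrt{\eta\sigma/N}+4\sqrt{\eta\lambda}. \tag{17}$$

The variance $v_i$ vanishes unless $i$ is free and $u_i>0$. For such $i$, the entries $g_{i,x}$ lie in $[l_i,\gamma l_i]$. Using $l_i\le1$ and (2),
$$v_i\le(\gamma l_i-\bar g_i)(\bar g_i-l_i)\le l_i\,v(\bar g_i/l_i)\le\sigma\bar g_i. \tag{18}$$
Thus $V_b(f)\le C\sigma/N+C\eta\lambda$. Moreover, $\sigma/N\le\sigma H^{-4/5}\le C\eta\lambda_0$. If $\lambda>\lambda_0$, it follows that $V_b(f)\le C\eta\lambda$. This completes (a). Assume now that $\lambda\le\lambda_0$.

*Step 4: the forced steps rarely overlap.* Let
$$X=\sum_jr_j|Z_j|-\sum_{i\ \rm nonfree}\bar g_i\ge0.$$
Suppose $j$ is the smallest index with $i\in Z_j$. Every other $j'$ with $i\in Z_{j'}$ satisfies $j'>j$ and $r_{j'}\ge u_i$. Since $r_{j'}=(r_{j'-1}-r_{j'})/(\gamma-1)$, these values sum to at most $(r_j-u_i)/(\gamma-1)$.

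At least $b/2$ points of $W_i$ have $F_x\le u_i$. By (13), $r_j-u_i\le\frac2{b\nu}\sum_{x\in W_i}e_x$. Summing over $i$ gives
$$X\le\frac{8H\lambda N}{(\gamma-1)\nu}\le8\eta N. \tag{19}$$

*Step 5: the profile.* For each free $i$ with $u_i>0$, take an interval of length $l_i$ and height $\bar g_i/l_i\in[1,\gamma]$. Let the core of $w$ be the symmetric decreasing rearrangement of these intervals. Then $A(w)=T+\sum_{i\ \rm free}\bar g_i$.

We have
$$(1-b/H)(T-X')=\sum_jr_j|Z_j|\le\tilde N+X.$$
By (14), (16), and (19), this gives $T\le CN$. Also,
$$A(w)-\tilde N=X+(b/H)T+(1-b/H)X'.$$
Therefore
$$|A(w)-N|\le C\eta N. \tag{20}$$

By (18), $\sum_iv_i\le A(w)^2\mathcal V(w)$. Furthermore, $\sigma/N\le C\sigma/T\le CJ_\infty$. Square (17) and use (20) and $\mathcal V(w)\le J_\infty$. This gives the first inequality in (b).

*Step 6: distortion.* The masses $\bar g_i$ are carried by disjoint parts of the profile, each of length at most one. For a free index, use its own interval. For a nonfree index with $\bar g_i=r_j$, use a unit length of step $j$. There is room because $|Z_j|\le2H$.

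At most $2r+b$ windows meet $\{|x|\le r\}$, and $w$ is nonincreasing in $|x|$. By (16),
$$\sum_{|x|\le r}F_x\le\int_{|x|\le r+b/2}w+C\eta N\qquad(r\ge0).$$
Let $G_f(r)$ and $G_w(r)$ be the probabilities of $\{|x|>r\}$ under $f$ and $w/A(w)$. With (20), the last display yields
$$G_w(r+b/2)-G_f(r)\le\min\{C\eta,G_w(r)\}\le\sqrt{C\eta\,G_w(r)}.$$
Since $G_w(\ell+jH)\le\gamma^{-j}$,
$$\int_0^\infty\sqrt{G_w}\le\ell+\frac H{1-\gamma^{-1/2}}\le\ell+T\le A(w).$$
Integration over $r$ now gives $\mathcal D(w)\le\mathcal D(f)+b/2+C\sqrt\eta\,A(w)$. Finally, $b\le\eta T\le\eta A(w)$, and $A(w)\le4\gamma\mathcal D(w)$ by (7). Rearranging proves the second inequality in (b). ∎

**Lower bound.** Let $\mu$ be an admissible design on level kernels, and let $\mathcal G=\{\Lambda(f)\le\lambda_0\}$. For $f\in\mathcal G$, let $w_f$ be the profile from Lemma 2. Since $\mathbb E_\mu\Lambda\le\delta$,
$$\mathbb E_\mu V_b\le\mathbb E_\mu[\mathcal V(w_f)\mathbf 1_{\mathcal G}]+(1+C\sqrt\eta)\delta+C\sqrt\eta\,J_\infty .$$

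The first term is at most $J_\infty$. This equals $J(D)$ if $D=\infty$, and it is at most $\eta\delta$ if $\delta\ge J_\infty/\eta$.

In the remaining case, $D<\infty$ and $\delta<J_\infty/\eta$. Since $J_\infty\le C\lambda_0H^{-1/2}$, Markov's inequality gives $\mu(\mathcal G^c)\le\delta/\lambda_0\le C\eta$. The conditional mean of $\mathcal D(w_f)$ on $\mathcal G$ is then at most $(1+C\sqrt\eta)D$. By Proposition 4(c) and (10), the first term is at most $(1+C\sqrt\eta)J(D)$.

In all cases, (10) gives
$$\mathbb E_\mu V_b\le(1+CH^{-1/20})(\delta+J(D)).$$
By Lemma 1, this holds for every admissible design.

If $\rho\ge1$ in (5), the lower bound is trivial. Otherwise apply Theorem 2(b) with this $\rho$, and apply (11) with $\tau=40K/(n\rho^2)=40\rho(\delta+J(D))$. This gives the lower bound in (5). ∎

### F. Proof of Corollary 2

By [1, Corollary 1 and Proposition 4], the defect is $Hq+[p-\gamma q]_+$ if $H\le t$, is $p+(H-1)q$ if $t<H\le2t$, and is $1$ otherwise. Since $H\ge\gamma$ and $p\ge q$, privacy forces $q\le\delta/H$ and $p\le\delta$. Using $p+2tq=1$, the distortion satisfies
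$$qt(t+1)\ge\frac{(1-p)^2}{4q}\ge\frac{(1-\delta)^2H}{4\delta}.$$
Also $V_2(f)=\frac12[(p-q)^2+q^2]\le\delta^2/2$. Apply (11) with $b=2$ and $\tau=0$, and then Theorem 2(a) at the uniform law. This gives the risk bound. In Theorem 1 at $D=D_1$, both the distortion and $nR_n$ stay bounded as $\delta\to0$. ∎

### G. Proof of Theorem 2

*Part (a).* Given the input $x$ and the tag $f$, the mean of $\omega^{kY}$ is $\omega^{kx}\hat f(k)$. The tag is independent of the input. Each summand in (6) therefore has mean $\sum_x\pi(x)\omega^{kx}$ and second absolute moment $1/I_\mu(k)$. Parseval's identity gives the risk formula. The inequality uses $I_\mu(0)=1$ and $\|\pi\|_2^2\ge1/K$.

*Part (b).* We use the matrix van Trees inequality [20]. Consider a regular model with Fisher information $\mathcal I(\theta)$. Let the prior have a smooth density on a cube, vanishing on its boundary, with finite information matrix $\mathcal J$. Then every estimator satisfies
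$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^T\succeq(\mathbb E\mathcal I(\theta)+\mathcal J)^{-1}.$$

Let the coordinates of $\theta\in\mathbb R^K$ be independent, each with the squared-cosine density on $[-\rho/(2K),\rho/(2K)]$. Then $\mathcal J\preceq(40K^2/\rho^2)\,\mathrm{Id}$. Put
$$\pi_\theta(x)=\frac1K+\theta_x-\frac1K\sum_{x'}\theta_{x'}\ \ge\ \frac{1-\rho}K .$$
Relative to its law at $\theta=0$, the transcript has a likelihood that is a polynomial in $\theta$ with bounded coefficients and is bounded away from zero. The model is therefore regular.

For $k\ne0$, let $\phi_k(x)=\omega^{kx}/\sqrt K$. Every output has probability at least $(1-\rho)\sum_xM(z|x)/K$. By (1), the Fisher information of one admissible channel in direction $\phi_k$ is at most $KI_\mu(k)/(1-\rho)$, for one admissible design $\mu$ and all $k\ne0$.

The conditional scores of successive users are martingale differences, so their information matrices add. Average over users, histories, public randomness, and the prior. Since the admissible spectra form a compact convex set, there is an admissible $\bar\mu$ with
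$$\phi_k^*\,\mathbb E\mathcal I(\theta)\,\phi_k\le\frac{nK\,I_{\bar\mu}(k)}{1-\rho}\qquad(k\ne0).$$

Take $\hat\theta=\hat\pi-1/K$. Then $\phi_k^*(\hat\theta-\theta)=\phi_k^*(\hat\pi-\pi_\theta)$ for $k\ne0$. For a positive definite matrix $Q$ and a unit vector $\phi$, we have $\phi^*Q^{-1}\phi\ge1/(\phi^*Q\phi)$. Hence
$$\mathbb E\|\hat\pi-\pi_\theta\|_2^2\ge\sum_{k\ne0}\Big(\frac{nK\,I_{\bar\mu}(k)}{1-\rho}+\frac{40K^2}{\rho^2}\Big)^{-1},$$
which implies (b).

As $n\to\infty$, the objectives in (b) are continuous and increase on a compact set of spectra. Their minima therefore converge to the minimum of the limiting objective. Letting $\rho\to0$ and using (a) gives the stated limit. ∎

## References

[1] A. Zamani, P. Sadeghi, and M. Skoglund, "Support-constrained local randomizers for robust private distribution learning," arXiv:2611.30812, 2026.

[2] A. Zamani, P. Sadeghi, and M. Skoglund, "Exact privacy–distortion design of support-constrained randomized response," arXiv:2610.15972, 2026.

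[3] A. Zamani, P. Sadeghi, and M. Skoglund, "Sparse kernel mechanisms for locally differentially private discrete channels," arXiv:2610.07993, 2026.

[4] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, vol. 62, pp. 925–951, 2016.

[5] Q. Geng, W. Ding, R. Guo, and S. Kumar, "Privacy and utility tradeoff in approximate differential privacy," arXiv:1810.00877, 2018.

[6] J. Awan and A. Ramasethu, "Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance," arXiv:2308.08343, 2023.

[7] A. Selvi, H. Liu, and W. Wiesemann, "Differential privacy via distributionally robust optimization," arXiv:2304.12681, 2023.

[8] S. Biswas and C. Palamidessi, "PRIVIC: A privacy-preserving method for incremental collection of location data," arXiv:2206.10525, 2022.

[9] M. Ye and A. Barg, "Asymptotically optimal private estimation under mean square loss," arXiv:1708.00059, 2017.

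[10] S.-H. Nam, V. Y. F. Tan, and S.-H. Lee, "Optimal private discrete distribution estimation with one-bit communication," arXiv:2310.11005, 2023.

[11] S.-M. Yoon, H.-Y. Park, S.-H. Nam, and S.-H. Lee, "Fundamental limit of discrete distribution estimation under utility-optimized local differential privacy," arXiv:2509.24173, 2025.

[12] X. He, A. Machanavajjhala, and B. Ding, "Blowfish privacy: Tuning privacy-utility trade-offs using policies," in *Proc. ACM SIGMOD*, 2014.

[13] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, and Z. Sun, "Context-aware local differential privacy," in *Proc. ICML*, 2020.

[14] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *Proc. ACM CCS*, 2014.

[15] T. Wang, J. Blocki, N. Li, and S. Jha, "Locally differentially private protocols for frequency estimation," in *Proc. USENIX Security*, 2017.

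[16] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," in *Proc. ICML*, 2015.

[17] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," arXiv:1407.1338, 2014.

[18] N. Holohan, D. J. Leith, and O. Mason, "Extreme points of the local differential privacy polytope," *Linear Algebra Appl.*, vol. 534, 2017.

[19] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[20] E. Gassiat and G. Stoltz, "The van Trees inequality in the spirit of Hájek and Le Cam," *Statistical Science*, vol. 39, 2024.
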